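# A Greedy Proof for Cascade Position Auctions in AI-Generated Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the position auctions of Balseiro et al. (2025), in which every advertiser–position pair has its own public click-through rate and the platform chooses both the matching and the rendering order. Their main theorem for the cascade model gives a polynomial-time randomized allocation rule that is monotonic and approximates the optimal welfare within $O(\ln m)$, where $m$ is the number of positions.

We give a short proof of this theorem, with ratio 24 in place of $O(\ln m)$. The rule shows either a greedy matching of the highest bidders or the single most valuable ad. Greedy matching is its only subroutine, and the proof invokes no outside result. One maximum-weight matching computation makes the rule deterministic with the same ratio.

## 1 Introduction

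Classical position auctions assume that a click-through rate is the product of an advertiser factor and a position factor, so that sorting finds the best allocation. For ads placed inside generated text this assumption is doubtful, because an ad may suit one passage and not another. Balseiro et al. (2025) therefore allow an arbitrary rate for each pair.

Their harder case is the cascade model, where the user reads the ads in order and leaves after one click. A truthful auction needs a *monotonic* rule: raising a bid must never cost the bidder clicks. The obstacle is that a higher bid can change both the bidder's position and the ads in front of it.

Their Theorem 5.14 gives a polynomial-time, randomized, monotonic $O(\ln m)$-approximation. Their Corollary 5.1 derives auctions for welfare and for revenue from it. We take this as the main result of their paper and give a simpler proof.

### 1.1 Our Contribution

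**A Short Proof.** If the rates in a matching sum to at most $1/2$, the cascade loses at most half of its value. We therefore admit the longest prefix of the bidders, in order of bid, whose matchings are certified to have such a small total rate. The certificate ignores the bids, so an admitted bidder cannot change the admitted set by bidding more. All the excluded bidders together are worth at most one click at the first excluded bid. This gives a monotonic 24-approximation (Theorem 4.3). Lemma 4.2 and the proof of Theorem 4.3 are the whole argument.

**Deterministic Auctions.** One comparison replaces the random choice (Theorem 4.4). This yields a deterministic, exactly truthful auction for welfare. For independent values with computable virtual values, it also yields an $\epsilon$-truthful auction for revenue (Corollary 4.1). We know of no earlier polynomial-time deterministic monotonic rule with a constant ratio in this model.

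**Scope.** Our cascade rules use the platform's freedom to order the ads, which is part of the original model. For completeness, Appendix B proves the other two end results of Balseiro et al.: optimal auctions in the multinomial logit (MNL) model, and a cascade ratio below 4 without monotonicity. We neither use nor reprove their approximation scheme for the auxiliary "restricted welfare".

### 1.2 Related Work

*Cascade Model.* Balseiro et al. determine the optimal order, compare welfare with a truncated surrogate, split the pairs into logarithmically many buckets, and analyze greedy matching in a random bucket.

Liu et al. (2026) and Jiang et al. (2026) independently obtained the first monotonic constant ratio, namely 2. Section 3 of Liu et al. is the simplest earlier proof we know. Both papers omit ads at random, with probabilities calibrated to make expected welfare a ratio of linear functions. They then maximize this ratio exactly, using the Charnes–Cooper transformation, linear programming, integrality of the matching polytope, and a step that recovers an optimal matching.

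Their ratio is much better than ours, and Liu et al. also handle a fixed rendering order. Our proof needs neither the calibration nor the exact optimization. Their rules are monotonic in expectation, while ours is monotonic for each outcome of its random choice.

*Borrowed Ideas.* Rendering a greedy matching in the order of selection, and the reason this is monotonic, come from Balseiro et al. (Section 5.4). The factor 2 for greedy matching is classical (Korte and Hausmann, 1978). Lemma 4.2 reproves both facts.

Choosing between a prefix and the best single item is the standard knapsack heuristic. See Mu'alem and Nisan (2002) and Aggarwal and Hartline (2006) for truthful knapsack auctions, and Batziou et al. (2026) for position auctions with ad sizes and no cascade. Amanatidis et al. (2016) discard agents in order until a matching on the rest meets a budget. Splitting the optimum at a threshold is familiar from prophet inequalities (Samuel-Cahn, 1984), and Liu et al. also use it. The device in Theorem 4.4, testing an exact optimum in order to preserve monotonicity, appears in Chen et al. (2011). What we add is the admission test on total click-through rate, which lets these ideas handle the cascade.

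## 2 Model

There are $n$ advertisers, $m$ positions, a cap $1\le K\le m$, and public *rates* $p_{ij}\in[0,1]$. A *matching* is a set of at most $K$ pairs $(i,j)$ with distinct advertisers and distinct positions. It is *on* a set $A$ if all its advertisers belong to $A$. Its total rate is $p(M)=\sum_{(i,j)\in M}p_{ij}$.

The platform outputs a *list*, which is a matching together with an order. Empty positions have no effect on the user. Running times refer to rational inputs.

### 2.1 User Behavior Model

If $(i,j)$ belongs to a list $L$, advertiser $i$ is clicked with probability
$$\pi_i(L)=p_{ij}\prod_{(i',j')\text{ before }(i,j)}(1-p_{i'j'}).$$
Unlisted advertisers have $\pi_i(L)=0$. By the union bound, and because the user clicks at most once,
$$(1-p(L))\,p_{ij}\le\pi_i(L)\le p_{ij}\quad\text{for }(i,j)\in L,\qquad \sum_i\pi_i(L)\le1. \tag{1}$$

### 2.2 Objectives

Advertiser $i$ has a private value $v_i\ge0$ per click. Its utility is $v_i$ times its click probability, minus its payment. An auction is *$\epsilon$-incentive compatible* ($\epsilon$-IC) if no misreport gains more than $\epsilon$, whatever the others report. It is *IC* if this holds with $\epsilon=0$. It is *individually rational* (IR) if a truthful report always gives nonnegative utility.

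Welfare is the expected value of the clicks, and revenue is the expected total payment. We compare each with the best IC and IR auction.

For revenue only, we assume that the values are independent, each with a finite mean and a positive density on an interval. We also assume that their ironed virtual values $\phi_i$ can be evaluated in polynomial time. These functions are nondecreasing. For a regular distribution $F_i$ with density $f_i$, we have $\phi_i(v)=v-(1-F_i(v))/f_i(v)$.

## 3 Winner Determination and Reduction from Mechanism Design

### 3.1 Winner Determination Problem

Given bids $b\in\mathbb R_+^n$, the *winner determination problem* (WDP) asks for a list maximizing
$$\operatorname{Welfare}(L)=\sum_i b_i\pi_i(L).$$
Write $\operatorname{OPT}(b)$, or $\operatorname{OPT}$, for the maximum.

For a possibly randomized rule, let $y_i(b)$ be the expected click probability of advertiser $i$. The rule is *monotonic* if each $y_i$ is nondecreasing in $b_i$. It is *$\alpha$-approximate* if $\sum_i b_iy_i(b)\ge\operatorname{OPT}(b)/\alpha$ for every $b$.

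### 3.2 Mechanism Design with an Approximate Solution

The passage from rules to auctions is standard, and the proofs of Theorems 4.3 and 4.4 do not use it.

**Theorem 3.1 (Myerson, 1981).** *Let $y_i(v)$ be the click probabilities as functions of the reports.*

1. *If each $y_i$ is nondecreasing in $v_i$, the following payments give an IC and IR auction:*
$$t_i(v)=v_iy_i(v)-\int_0^{v_i}y_i(z,v_{-i})\,dz. \tag{2}$$
2. *Under the distributional assumptions of Section 2.2, an IC and IR auction has revenue at most $\mathbb E\sum_i\phi_i(v_i)y_i(v)$. The auction in part 1 attains this bound if each $y_i$ vanishes for $v_i$ below its support and, on the support, depends on $v_i$ only through $\phi_i(v_i)$.*

**Lemma 3.2.** *Suppose a rule is monotonic and $\alpha$-approximate, and gives no clicks to zero bids. Suppose the rule and its click probabilities are computable in polynomial time. Then there are $\alpha$-approximate, $\epsilon$-IC and IR auctions for welfare and, under the assumptions of Section 2.2, for revenue. They run in time polynomial in the input size and $\max_i v_i/\epsilon$.*

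*Proof.* For welfare, run the rule on $b=v$ and charge (2).

For revenue, run it on $b_i=\max\{\phi_i(v_i),0\}$, extended by zero below the support and by its last value above the support. Again charge (2). By Theorem 3.1, the revenue is $\mathbb E\sum_i b_iy_i\ge\mathbb E\operatorname{OPT}(b)/\alpha$, and no IC and IR auction earns more than $\mathbb E\operatorname{OPT}(b)$.

To compute payments, replace the integral in (2) by its left Riemann sum with equal steps of length at most $\epsilon$. The integrand is nondecreasing and lies in $[0,1]$. So each payment rises by an amount in $[0,\epsilon]$ and remains at most $v_iy_i(v)$. The resulting auction is $\epsilon$-IC and IR, and it loses no revenue. ∎

## 4 Cascade Model

Section 4.1 analyzes the greedy subroutine. Section 4.2 proves the main theorem, and Section 4.3 removes the randomness. Theorem 4.4, Lemma 3.2 and the exact payments of Appendix A then give the following.

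**Corollary 4.1.** *In the cascade model with the order chosen by the platform, there is a deterministic, polynomial-time, IC and IR auction that is 24-approximate for welfare. Under the assumptions of Section 2.2, there is also a deterministic, $\epsilon$-IC and IR auction that is 24-approximate for revenue, with the running time of Lemma 3.2.*

### 4.1 Greedy Matching

The *weight* of a pair $(i,j)$ is $b_ip_{ij}$, and $w(M)$ is the total weight of a matching $M$. Ties in weight are broken by a fixed order on the pairs.

For a set $A$ of advertisers, $\operatorname{Greedy}(A,b)$ builds a list in at most $K$ rounds. A pair is *available* if its weight is positive, its advertiser is in $A$, and neither its advertiser nor its position has been used. Each round appends the heaviest available pair. The procedure stops early if there is none.

**Lemma 4.2.** *Fix $A$, and let $G=\operatorname{Greedy}(A,b)$.*

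*(a) Every matching $M$ on $A$ has $w(M)\le2w(G)$.*

*(b) Each $\pi_i(G)$ is nondecreasing in $b_i$.*

*Proof.* (a) Let $u_1\ge u_2\ge\cdots$ be the weights in $M$, and let $g_k$ be the weight picked in round $k$. Pad both sequences with zeros. Suppose $u_{2k-1}>0$, so that $k\le K$. The picks before round $k$ block at most $2k-2$ pairs of $M$. One of the $2k-1$ heaviest pairs of $M$ thus stays available until round $k$, and $g_k\ge u_{2k-1}$. Hence $u_{2k-1}+u_{2k}\le2g_k$ for every $k$. Sum over $k$.

(b) An unlisted advertiser has no clicks to lose. So suppose $(i,j)$ is picked in round $k$, and raise $b_i$. Only the pairs of $i$ gain weight. The new run therefore repeats the old one until it picks a pair of $i$, which it does by round $k$. Position $j$ is still unused at that time, so $i$ receives a rate of at least $p_{ij}$. Every pair now in front of $i$ was in front of it before. ∎

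### 4.2 Monotonic 24-approximation of the WDP

**Theorem 4.3.** *In the cascade model with the order chosen by the platform, Algorithm 1 runs in polynomial time and is 24-approximate. It is monotonic for each outcome of its random choice.*

Call a set $A$ of advertisers *light* if $\operatorname{Greedy}(A,\mathbf 1)$, the run in which every bid equals 1, has total rate at most $1/4$. Lightness does not depend on the actual bids, and the empty set is light.

> **Algorithm 1**
>
> 1. Rank the advertisers by decreasing bid, breaking ties by index. Let $S$ be the longest light prefix of the ranking.
> 2. Let $G=\operatorname{Greedy}(S,b)$. Let $H$ consist of the heaviest of all $nm$ pairs, or be empty if every weight is zero.
> 3. Output $G$ with probability $5/6$ and $H$ with probability $1/6$.

*Proof.* The algorithm sorts the bids and makes $O(n)$ greedy runs, so it takes polynomial time.

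*Monotonicity.* The list $H$ is the greedy list on all advertisers with cap 1, so Lemma 4.2(b) covers it. In $G$, only members of $S$ have clicks to lose. When one of them raises its bid, every prefix of length at least $|S|$ remains the same set. So $S$ does not change, and Lemma 4.2(b) applies again.

*Approximation.* Let $T$ be the largest weight of a matching on $S$, and let $h=w(H)=\operatorname{Welfare}(H)$. Since $S$ is light, Lemma 4.2(a) with unit bids gives $p(G)\le1/2$. Then (1), followed by Lemma 4.2(a) with the actual bids, gives
$$\operatorname{Welfare}(G)\ge w(G)/2\ge T/4. \tag{3}$$
The expected welfare is therefore at least $(5T+4h)/24$. It remains to show that
$$\operatorname{OPT}\le5T+4h. \tag{4}$$

By (1), the members of $S$ contribute at most $T$ to the welfare of any list. This proves (4) if $S$ contains everyone. Otherwise, let $s$ be the first advertiser outside $S$. The advertisers outside $S$ bid at most $b_s$ and share at most one click, so
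$$\operatorname{OPT}\le T+b_s.$$
The prefix $S\cup\{s\}$ is not light, so some matching $M$ on it has $p(M)>1/4$. Every bid in this prefix is at least $b_s$, and removing the pair of $s$, if any, leaves a matching on $S$. Hence
$$b_s/4\le w(M)\le T+h.$$
The last two displays give (4). ∎

### 4.3 Removing the Randomness

From here on we use one textbook fact. For rational weights, a maximum-weight bipartite matching with at most a given number of edges can be found in polynomial time (Schrijver, 2003, Chapter 17). In particular, $T$ can be computed.

**Theorem 4.4.** *Replace step 3 of Algorithm 1 by the following: output $G$ if $T\ge4h$, and output $H$ otherwise. The resulting rule is deterministic, polynomial-time, monotonic and 24-approximate.*

*Proof.* By (3) and (4), the welfare is at least
$$\max\{T/4,h\}\ge(5T+4h)/24\ge\operatorname{OPT}/24.$$

Suppose advertiser $i$ has a positive click probability and raises its bid. Primes denote the new quantities. If the new output begins with a pair of $i$, then $i$ receives $\max_jp_{ij}$, the largest click probability it can have.

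*Case 1: the old output is $G$.* Then $i\in S$, so $S'=S$ and $T'\ge T$. If the new output is $G'$, apply Lemma 4.2(b). If it is $H'$, then $4h'>T'\ge T\ge4h$. The largest weight has increased, so $H'$ consists of a pair of $i$.

*Case 2: the old output is $H$.* Then $i$ owns the heaviest pair, both before and after the raise. If $i\in S'$, both $G'$ and $H'$ begin with that pair. If $i\notin S'$, then $S'$ is also a light prefix of the old ranking, so $S'\subseteq S$. The bids in $S'$ are unchanged, and therefore $T'\le T<4h\le4h'$. The new output is $H'$, which consists of that pair. ∎

*Remark.* With exact matchings available, one may instead call $A$ light when every matching on $A$ has total rate at most $1/2$. In the proof of (4), $b_s/4$ then becomes $b_s/2$, which gives $\operatorname{OPT}\le3T+2h$. Inequality (3) and monotonicity are unaffected, so the ratio in Theorem 4.4 improves to 14.

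## References

- G. Aggarwal and J. Hartline. 2006. Knapsack auctions. *SODA*.
- G. Amanatidis, G. Birmpas, and E. Markakis. 2016. Coverage, matching, and beyond: New results on budgeted mechanism design. arXiv:1610.00901.
- S. Balseiro, K. Bhawalkar, Y. Deng, Z. Feng, J. Mao, A. Mehta, V. Mirrokni, R. Paes Leme, D. Wang, and S. Zuo. 2025. Position auctions in AI-generated content. arXiv:2506.03309.
- E. Batziou, G. Birmpas, G. Chionas, and P. Krysta. 2026. Position auctions with a capacity constraint. arXiv:2605.12040.
- N. Chen, N. Gravin, and P. Lu. 2011. On the approximability of budget feasible mechanisms. *SODA*. arXiv:1007.3801.
- X. Chen, S. Dai, J. Lyu, and Y. Zhou. 2026. Learning in position-aware multinomial logit bandits: From multiplicative to general position effects. arXiv:2605.17238.
- E. Clarke. 1971. Multipart pricing of public goods. *Public Choice* 11.
- W. Dinkelbach. 1967. On nonlinear fractional programming. *Management Science* 13.
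- T. Jiang, M. Gao, and S. Cai. 2026. A truthful-in-expectation 2-approximation for pair-specific cascade auctions in AI-generated content. arXiv:2610.34236.
- B. Korte and D. Hausmann. 1978. An analysis of the greedy heuristic for independence systems. *Annals of Discrete Mathematics* 2.
- J. Liu, Z. Liang, Z. Zhang, L. He, and F. Qian. 2026. Truthful by omission: Click thinning for LLM-native advertising. arXiv:2610.30999.
- A. Mu'alem and N. Nisan. 2002. Truthful approximation mechanisms for restricted combinatorial auctions. *AAAI*.
- R. Myerson. 1981. Optimal auction design. *Mathematics of Operations Research* 6.
- E. Samuel-Cahn. 1984. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12.
- A. Schrijver. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

## A Missing Proof of Section 4

Lemma 3.2 already gives the $\epsilon$-IC guarantee claimed by Balseiro et al. The next lemma makes the welfare auction exactly IC.

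**Lemma A.1.** *For the rule of Theorem 4.4 with $b=v$, the payments (2) can be computed exactly in polynomial time.*

*Proof.* Fix the other bids and let $z=b_i$ vary. Cut $(0,\infty)$ at the points $b_{i'}$ and $b_{i'}p_{i'j'}/p_{ij}$, over all $i'\ne i$ and all $j,j'$ with $p_{ij}>0$. Between consecutive cuts, the orders of the bids and of the weights are fixed. So $S$, $G$ and $H$ are fixed there, and $h$ is affine in $z$.

On such an interval, $T$ is constant if $i\notin S$. Otherwise it is the maximum of $m+1$ affine functions: one for each position that $i$ might take, and one for leaving $i$ out. Each is found by one matching computation. Thus the test $T\ge4h$ can change only at $m+1$ or fewer computable points of the interval.

It follows that $y_i$ is a step function whose jumps lie in a computable set of polynomial size. Evaluating it once on each piece gives the integral. ∎

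## B The Other Guarantees of Balseiro et al.

The first proposition is their Theorem 4.1. The linearization is standard (Dinkelbach, 1967), and Chen et al. (2026) apply it to this matching problem. We claim no novelty for it.

In the MNL model, $p_{ij}<1$ and $a_{ij}=p_{ij}/(1-p_{ij})$. A pair $(i,j)\in M$ is clicked with probability $a_{ij}/(1+\sum_{(i',j')\in M}a_{i'j'})$.

**Proposition B.1.** *The MNL model has a polynomial-time, IC and IR auction with optimal welfare. Under the assumptions of Section 2.2, it also has an $\epsilon$-IC and IR auction earning at least the optimal revenue, with the running time of Lemma 3.2.*

*Proof.* A matching $M$ has welfare at least $\lambda$ exactly when
$$\sum_{(i,j)\in M}(b_i-\lambda)a_{ij}\ge\lambda.$$
One maximum-weight matching computation finds such an $M$ or shows that none exists.

Let $D$ be the product of the denominators of all the numbers $a_{ij}$ and $b_ia_{ij}$, and put $Q=D(1+\sum_{i,j}a_{ij})$. Each welfare value is a fraction with denominator at most $Q$, so distinct values differ by at least $Q^{-2}$.

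Bisect $[0,1+\max_ib_i]$, keeping a matching whose welfare is at least the left endpoint, initially the empty one. After polynomially many steps the interval is shorter than $Q^{-2}$, and the kept matching is optimal. Deleting its zero bidders does not lower its welfare.

Exact maximization, with each advertiser charged the welfare loss it causes the others, is IC and IR (Clarke, 1971). This settles welfare. For revenue, add the two optimality inequalities at bids $b_i<b_i'$ to get $(b_i'-b_i)(y_i'-y_i)\ge0$. The rule is thus monotonic. The proof of Lemma 3.2 does not use the click model, so it applies with $\alpha=1$. ∎

The second proposition implies the ratio $4/(1-\varepsilon)$ of their Corollary 5.13. Like that corollary, it makes no claim of monotonicity.

**Proposition B.2.** *The cascade WDP has a deterministic polynomial-time 3-approximation.*

*Proof.* Build a list from the back, and let $V$ be its current welfare. Putting $(i,j)$ in front raises $V$ by $p_{ij}(b_i-V)$. For at most $K$ rounds, prepend the pair of largest gain among those with an unused advertiser and an unused position. Stop if no gain is positive. Let $V^*$ be the final welfare, which is the sum of the gains.

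Give each pair of an optimal list the score $p_{ij}\max\{b_i-V^*,0\}$, and sort the scores as $u_1\ge u_2\ge\cdots$, padded with zeros. By (1), $\operatorname{OPT}\le V^*+\sum_ku_k$.

The picks before round $k$ block at most $2k-2$ of these pairs, and $V\le V^*$ throughout. So if $u_{2k-1}>0$, round $k$ takes place and gains at least $u_{2k-1}$. Hence $\sum_ku_k\le2V^*$, and $\operatorname{OPT}\le3V^*$. ∎
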